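# Lost-Sales Inventory Control with Lead Times and Changing Demand

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online inventory control when unmet demand is lost and never observed, orders take $L$ periods to arrive, and the demand distribution changes at unknown times. Square-root dynamic regret was known, against base-stock policies, when demand is backlogged or $L=0$. The case of lost sales with a positive lead time was open. We show that over $T$ periods with at most $S\ge 2$ stationary segments, the minimax regret is of order $\min\{T,\sqrt{ST}+SL^2\}$ up to logarithmic factors. Our algorithm does not know $S$, and it competes against the optimal policy that knows all the distributions and change points. In particular, the lead time does not multiply the square-root term. The analysis rests on a bound on the stock held by optimal policies, which allows the system to be restarted at a cost independent of $L$.

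## 1 Introduction

Inventory control with lost sales (Karlin and Scarf, 1958) is one of the oldest Markov decision problems, and a standard test case for reinforcement learning with partial feedback. Think of a retailer who orders a product every day and receives each order $L$ days later. Unsold units incur a holding cost, and customers who find an empty shelf leave without a trace. The retailer therefore observes sales but not demand, and must keep track of $L$ outstanding orders.

Most of the learning theory for this problem assumes a fixed demand distribution. If the distribution can change, censoring and delay interact. An increase in demand may remain invisible unless the retailer tries higher stock levels from time to time. However, each trial appears to take $L$ periods to set up and at least as long to undo. Amiri et al. (2026) obtain dynamic regret of order $\sqrt{ST}$ when either censoring or delay is absent, and a weaker guarantee when both are present. This leaves open whether the combination is harder in its dependence on $T$.

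We show that it is not, and we also determine the price of the lead time. In Section 4 we prove that every algorithm has regret of order at least $\min\{T,\sqrt{ST}+SL^2\}$, up to logarithmic factors. The rest of the paper matches this bound against the unrestricted optimal policy.

In Section 5 we show that an optimal policy holds only polylogarithmic stock, whatever the lead time. A short pause in deliveries then empties the shelf. Since a pause can be scheduled $L$ periods ahead while earlier orders keep arriving, a planned change of policy has polylogarithmic cost.

In Section 6 we use this fact to bound the variance of the optimal value function. The result is a procedure that, for any scale $H$, estimates the optimal cost per period to within $\widetilde O(1/H)$ while incurring regret $\widetilde O(H)$. Neither quantity depends on $L$, even when $H$ is much smaller than $L$.

In Section 7 we run this procedure at many scales and at random times, and restart when the estimates disagree with the past. This gives regret $\widetilde O(\sqrt{ST}+SL^2)$ without knowledge of $S$. The result is statistical: the algorithm solves known-demand instances by dynamic programming over an $(L+1)$-dimensional state, and we make no claim about its running time.

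## 2 Related works

For stationary demand, Huh et al. (2009) proved regret of order $T^{2/3}$ against the best base-stock policy. Zhang et al. (2020) obtained $\sqrt T$ with a factor exponential in $L$, and Agrawal and Jia (2022) obtained $\widetilde O(L\sqrt T)$. See also Lyu et al. (2024) and Zhang et al. (2025). Chen et al. (2024) prove $\widetilde O(L+\sqrt T)$ against constant-order policies. These policies are nearly optimal for long lead times (Goldberg et al., 2016; Xin and Goldberg, 2016), so that bound extends to the optimal policy when $L$ exceeds an instance-dependent multiple of $\ln T$. Han et al. (2026) treat episodic problems with censored demand by a biased sample-average approximation, which is related to our optimistic estimate.

The closest work is that of Amiri et al. (2026), discussed above. Their benchmark is the best base-stock policy for the current distribution. Our upper bound also holds for that benchmark, as noted after Theorem 2.

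Random tests at several scales were used for switching bandits by Auer et al. (2019). The two statistical tests in Section 7 follow the MASTER reduction of Wei and Luo (2021). That reduction interleaves base learners without paying for switches or waiting for feedback. Here we need a base learner whose regret has no $L$ term at any scale, and a schedule that respects the delay.

Spending some rounds after a switch to remove the effect of the previous policy is a familiar device, used by Agrawal and Jia (2022) for inventories and by Cella and Cesa-Bianchi (2020) for delay-dependent bandits. The first step of Lemma 2 is a marginal argument in the spirit of Morton (1969). Controlling estimation errors through the total variance of the value function follows Azar et al. (2017).

## 3 The lost-sales setting

The lead time $L\ge1$ and the horizon $T$ are known. In period $t$ the learner receives the amount $a_t$ ordered in period $t-L$, and orders $a_{t+L}\ge0$. A demand $D_t$ is then drawn. The stock, the sales and the leftover are
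$$I_t=J_{t-1}+a_t,\qquad y_t=\min\{I_t,D_t\},\qquad J_t=I_t-y_t ,$$
with $J_0=a_1=\dots=a_L=0$. The learner observes only $y_t$. The cost is $J_t+p(D_t-y_t)$, where the holding cost is normalized to one and the penalty $p>0$ is known. Since $pD_t$ does not depend on the policy, we work with the *loss* $\ell_t=J_t-py_t$.

A distribution is *admissible* if it is supported on $[0,1]$ and has mean at least a known constant $\mu_0>0$. Some condition of this kind is needed, because stock that is on order when demand vanishes is held forever. The demands are independent, with $D_t\sim F_t$. The sequence $F_1,\dots,F_T$ of admissible distributions is fixed in advance, and is constant on each of at most $S$ intervals, called *segments*.

The regret is
$$\mathrm{Reg}_T=\mathbb E\sum_{t=1}^T\ell_t-\inf_\pi\,\mathbb E^\pi\sum_{t=1}^T\ell_t .$$
The infimum ranges over all policies that know $F_1,\dots,F_T$ and observe past demands without censoring. They are subject to the same lead time.

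We identify distributions with their distribution functions, so $G\le F$ means that demand is stochastically larger under $G$. The mean and variance of $F$ are $\mu_F$ and $\sigma_F^2$. We set $\Lambda=10\ln T$. The notation $\lesssim$, $\gtrsim$ and $O(\cdot)$ hides factors depending only on $p$ and $\mu_0$. In Sections 5–7 we assume $T\ge3$.

## 4 Lower bound

We start with the limits that apply to every learner. The proof is in the supplementary material.

**Theorem 1.** *Let $\mu_0\le\frac12$, $S\ge2$ and $T\ge2L$. For every algorithm, even one that knows $S$, there is an instance on which*
$$\mathrm{Reg}_T\gtrsim\min\Big\{T,\ \frac{\sqrt{ST}}{\ln^2T}+SL^2\Big\}.$$

The term $SL^2$ comes from drops in demand. After a drop, the outstanding orders keep arriving for $L$ periods and build up a surplus of order $L$.

## 5 Approximating the optimal policy with short episodes

An *episode* of length $n$ consists of periods $1,\dots,n$ with $J_0=0$. The arrivals $a_1,\dots,a_{L+1}$ are chosen freely in advance. Each later $a_t$ may depend on $D_1,\dots,D_{t-L-1}$ and on independent randomization. Let $\Gamma_n(G)$ be the least expected loss of an episode whose demands are i.i.d. with law $G$ on $[0,1]$, and let $\Gamma_0=0$. The *optimal rate* is
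$$\gamma(G)=\Gamma_T(G)/T\in[-p,0].$$

The state in period $t$ is $x_t=(I_t,a_{t+1},\dots,a_{t+L})$. Arrivals after period $n$ are irrelevant and are set to zero. Let $V_t(x)$ be the least expected loss over periods $t,\dots,n$ from state $x$ under $G$, with $V_{n+1}=0$. Conservation of stock gives
$$\sum_{s=t}^n\ell_s=\sum_{s=t}^nJ_s+pJ_n-p\,(I_t+a_{t+1}+\dots+a_n).\tag{1}$$
Each $J_s$ is convex in $(I_t,a_{t+1},\dots,a_n)$, and is nondecreasing and 1-Lipschitz in each of these variables. It is also nonincreasing and 1-Lipschitz in each demand.

Viewing a policy as a map from demands to arrivals, the expected loss is therefore jointly convex in the state and the policy. Hence $V_t$ is convex and Lipschitz, and it tends to infinity with each relevant coordinate. Moreover, $V_t+pI_t$ is nondecreasing and $(n-t+1+p)$-Lipschitz in $I_t$. Backward induction yields a Markov policy $\pi_{G,n}$ that is optimal from every state and starts at a minimizer of $V_1$. This policy needs only the sales to update its state.

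**Lemma 1.**

*(a) $V_t(x)\ge\Gamma_{n-t+1}(G)$ for all $x$, and $\Gamma_{m+n}(G)\ge\Gamma_m(G)+\Gamma_n(G)$.*

*(b) If $G\le F$, then $\Gamma_n(G)\le\Gamma_n(F)$.*

*(c) Given $x_t$, let $\varphi_t(d)$ be the value of $\ell_t+V_{t+1}(x_{t+1})$ under $\pi_{G,n}$ when $D_t=d$. Then $V_t(x_t)=\mathbb E_G\varphi_t(D)$. The function $\varphi_t$ is convex, nonincreasing, $(n+p)$-Lipschitz, and constant for $d\ge I_t$.*

*Proof.* Any state can be chosen as the initial state of an episode, which gives both claims in (a).

For (b), use randomization to turn each demand of law $G$ into a smaller one of law $F$, and feed the smaller demands to $\pi_{F,n}$. By (1), the resulting arrivals lose no more under the larger demands.

For (c), the identity is Bellman's equation. We have $\varphi_t(d)=-pI_t+\psi((I_t-d)^+)$, where
$$\psi(j)=(1+p)j+\min_{a\ge 0}V_{t+1}(j+a_{t+1},a_{t+2},\dots,a_{t+L},a)$$
is convex, nondecreasing and $(n+p)$-Lipschitz. ∎

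The next lemma bounds the stock of an optimal policy by a queue with negative drift. It holds on every demand path, so it applies when $G$ is not the true distribution. Let $\kappa=p+2$ and $\beta=1/(1+p)$.

**Lemma 2.** *There is $c\in(0,1)$, depending only on $p$, such that for all $G,n,L$ and all demands $d_1,\dots,d_n\in[0,1]$, the policy $\pi_{G,n}$ satisfies $a_t\le\kappa$ and*
$$\max_{t\le n}I_t\le O(1)+\max_{1\le u\le t\le n}\ \sum_{j=u}^{t-1}\big(\mu_G-c\sigma_G^2-d_j\big).$$

*Proof.* Write $\mu=\mu_G$ and $\sigma=\sigma_G$, and fix the states and arrivals produced by the given demands.

*Step 1: a marginal condition.* Suppose $a_t>0$, and let $s=\max\{1,t-L\}$. Run the policy from $x_s$ with fresh demands of law $G$. We claim that in this run
$$\mathbb P(I_t\le\kappa)\ge\beta.\tag{2}$$
Let $U$ be the number of consecutive periods with positive leftover, starting at $t$ and ending no later than $n$. Let $E$ be the event that $J_u=0$ for some $u\in[t,n]$.

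Lower $a_t$ by $\varepsilon$, keeping all other arrivals as the same functions of the demands. By (1), on each path and for all small $\varepsilon$, the loss decreases by $\varepsilon(U-p\mathbb 1_E)$. The difference quotients are bounded, so optimality gives $\mathbb E[U-p\mathbb 1_E]\le0$.

If $I_t>\kappa$, then either $E$ fails and $U\ge1$, or $U\ge\lfloor\kappa\rfloor\ge p+1$. Thus $U-p\mathbb 1_E$ is at least $1$ when $I_t>\kappa$, and at least $-p$ always. This proves (2), which also implies $a_t\le\kappa$.

*Step 2: short windows.* Let $b_1,\dots,b_w$ be any $w\le L+1$ consecutive arrivals. Feed these fixed amounts to an auxiliary system that starts empty and has i.i.d. demands of law $G$. In this step, $I_i$, $J_i$ and $\lambda_i=(D_i-I_i)^+$ refer to that system.

We have $\mathbb P(I_i\le\kappa)\ge\beta$ for every $i$. If $b_i>0$, this follows from (2) and monotonicity, because the state $x_s$ of Step 1 supplies at least $b_1,\dots,b_i$ in the corresponding periods. If $b_i=0$, it follows from $I_i\le I_{i-1}$, where $I_0=0$.

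Take an independent copy of the system, marked by primes, and let $\Delta_i=J_i-J_i'$. The arrivals cancel:
$$\Delta_i=\Delta_{i-1}-(D_i-D_i')+\lambda_i-\lambda_i'.$$
Also, $|\Delta_{i-1}|=|I_i-I_i'|\le\kappa$ with probability at least $\beta^2$.

Let $f(z)=z^2/2$ for $|z|\le\kappa+1$, extended along its tangents outside this interval. It is convex and $(\kappa+1)$-Lipschitz. Subtracting $D_i-D_i'$ from $\Delta_{i-1}$ does not decrease the conditional mean of $f$, and increases it by $\sigma^2$ when $|\Delta_{i-1}|\le\kappa$. Summing over $i$,
$$\beta^2\sigma^2w\le\mathbb Ef(\Delta_w)+2(\kappa+1)\,\mathbb E\sum_i\lambda_i\le2(\kappa+1)\Big(\mathbb EJ_w+\mathbb E\sum_i\lambda_i\Big).$$

The Efron–Stein inequality gives $\mathrm{Var}(I_w)\le w\sigma^2$. Chebyshev's inequality then gives $\mathbb EJ_w\le\mathbb EI_w\le\kappa+\sigma\sqrt{w/\beta}$. Set $c=\beta^2/(8\kappa+8)$ and $C_0=2\kappa+1/(2c\beta)$. By conservation of stock,
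$$\sum_ib_i=w\mu-\mathbb E\sum_i\lambda_i+\mathbb EJ_w\le w\mu-4c\sigma^2w+2\kappa+2\sigma\sqrt{w/\beta}\le w(\mu-2c\sigma^2)+C_0.\tag{3}$$

*Step 3: long windows.* On the given path,
$$I_t=\max_{1\le u\le t}\Big(\sum_{j=u}^ta_j-\sum_{j=u}^{t-1}d_j\Big).\tag{4}$$
Suppose first that $(L+1)c\sigma^2\ge C_0$. By (3), any $L+1$ consecutive arrivals sum to at most $(L+1)(\mu-c\sigma^2)$. So for every $w$, any $w$ consecutive arrivals sum to at most $w(\mu-c\sigma^2)+C_0$, and (4) gives the lemma.

Suppose now that $(L+1)c\sigma^2<C_0$. It suffices to bound $I_t$ when $a_t>0$, since otherwise $I_t\le I_{t-1}$. If $t\le L+1$, then (3) covers every term of (4). Otherwise let $s=t-L$. Then (3) covers the terms with $u>s$, and the largest remaining term is $I_s+a_{s+1}+\dots+a_t-\sum_{j=s}^{t-1}d_j$. By (2) and Chebyshev's inequality for a sum of $L$ demands,
$$I_s+a_{s+1}+\dots+a_t\le\kappa+L\mu+\sigma\sqrt{L/\beta}\le L(\mu-c\sigma^2)+O(1).$$
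This completes the proof. ∎

**Lemma 3.** *There is a constant $C_1\ge1$ such that the following holds with $K=C_1\Lambda^2$. Let $n\le H\le T$, and let $G\le F$ satisfy*
$$\delta:=\mu_G-\mu_F\le27\Lambda\big(\sigma_F/\sqrt H+1/H\big).\tag{5}$$
*If $\pi_{G,n}$ is run on i.i.d. demands of law $F$, then $\max_tI_t\le K$ with probability at least $1-e^{-\Lambda}$.*

*Proof.* In the monotone coupling of the two laws, the difference lies in $[0,1]$ and has mean $\delta$. Hence $\sigma_F^2\le2\sigma_G^2+2\delta$. With $\theta=c/4$, this and (5) give
$$\mu_G-c\sigma_G^2\le\mu_F-2\theta\sigma_F^2+2\delta\le\mu_F-\theta\sigma_F^2+O(\Lambda^2/H).$$
By Lemma 2, $\max_tI_t$ is at most $O(\Lambda^2)$ plus the largest sum of $\mu_F-\theta\sigma_F^2-D_j$ over an interval. Since $\mathbb Ee^{\theta(\mu_F-D)}\le e^{\theta^2\sigma_F^2}$, each such sum exceeds $2\Lambda/\theta$ with probability at most $e^{-2\Lambda}$. There are at most $T^2$ intervals. ∎

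A *drain* is a run of $r=\lceil8K/\mu_0\rceil$ periods without arrivals. By the Chernoff bound, admissible demands during a drain sum to at least $K$ with probability at least $1-e^{-\Lambda}$.

**Theorem 2.** *There is $R$ with $1\le R\lesssim\Lambda^4$ such that, for all admissible $F$ and all $m+n\le T$,*
$$\Gamma_{m+n}(F)\le\Gamma_m(F)+\Gamma_n(F)+R\qquad\text{and}\qquad|\Gamma_n(F)-n\gamma(F)|\le3R.$$
*Consequently, every algorithm satisfies*
$$\mathrm{Reg}_T\le\mathbb E\sum_{t=1}^T\big(\ell_t-\gamma(F_t)\big)+3RS.\tag{6}$$

By Lemma 1(a), $\Gamma_{kT}(F)\ge kT\gamma(F)$ for all $k$, so $\gamma(F)$ is at most the long-run average loss of any policy under $F$. The right-hand side of (6) therefore also bounds the regret against the best base-stock policy of each period.

*Proof.* Play $\pi_{F,m}$, then a drain, and then the arrivals that $\pi_{F,n}$ would choose in an initially empty system. With probability at least $1-2e^{-\Lambda}$, the drain starts with at most $K$ units and ends empty. It then adds at most $rK$ to the losses of the two episodes. In every case, the leftover of the first episode is at most $\kappa m$, and it adds at most $(r+n)\kappa m$. Hence $\Gamma_{m+r+n}\le\Gamma_m+\Gamma_n+O(\Lambda^4)$. By Lemma 1(a), $\Gamma_{m+n}\le\Gamma_{m+r+n}+pr$, which proves the first inequality.

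Let $z_n=\Gamma_n-n\gamma$ and $z=\max_{n\le T}|z_n|$. Note that $z_T=0$. For $n\le T/2$ we have $2|z_n|\le|z_{2n}|+R\le z+R$. For $n>T/2$ we have $|z_n|\le|z_{T-n}|+R\le(z+3R)/2$. So $z\le3R$.

Finally, consider a segment of length $n$ with law $F$. Conditionally on the past, any policy has expected loss at least $\Gamma_n(F)\ge n\gamma(F)-3R$ on it. Summing over segments gives (6). ∎

## 6 Learning the optimal rate

In this section demand is stationary. A *sampling block* is one period with arrival $1$, followed by a drain. An *episode block* is an episode followed by a drain.

An *agent of scale* $H\le T$ is assigned, in advance, $H$ sampling blocks followed by $k$ episode blocks with episode lengths $n_1,\dots,n_k\le H$. The blocks are disjoint, need not be adjacent, and have total length at most $T^2$. Each episode is planned when its first order is placed, $L$ periods before it starts. We require that at this moment all sampling blocks have been observed, and at most $H$ periods of the agent's earlier episodes are still unobserved.

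We analyze an agent *in isolation*, meaning that each of its blocks starts with no leftover. Section 7 enforces this.

The agent's data are the pairs $(I_t,y_t)$ observed in its episodes and in the first periods of its sampling blocks. For $x\in[0,1)$, let $N(x)\ge H$ be the number of pairs with $I_t>x$, and let $\widehat F(x)$ be the fraction of these with $y_t\le x$. For such pairs, $y_t\le x$ if and only if $D_t\le x$.

Let $\eta=T^{-2}$. At each grid point $x\in\{0,\eta,\dots,1-\eta\}$, let $g(x)$ be the least $u\in[0,1]$ such that
$$|\widehat F(x)-u|\le\sqrt{2u(1-u)\Lambda/N(x)}+\Lambda/N(x).\tag{7}$$
The *optimistic model* $G$ is the running maximum of $g$ over the grid points, with $G(1)=1$.

> **Algorithm 1 (Agent)**
> 1. Play the $H$ sampling blocks.
> 2. For $i=1,\dots,k$, compute the optimistic model $G_i$ from the available data, and play $\pi_{G_i,n_i}$ in the $i$-th episode block.
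> 3. Output $\widehat\gamma=\max_i\gamma(G_i)$.

**Theorem 3.** *Suppose the demands in the agent's blocks are i.i.d. with admissible law $F$, and let $\rho=\Lambda^4k+\Lambda^5H$. There is a random variable $Y\ge0$ with $\mathbb EY\lesssim\rho$ such that, with probability at least $1-T^{-5}$:*

*(a) the stock never exceeds $K$, and every block ends empty;*

*(b) $0\le\gamma(F)-\widehat\gamma\lesssim\rho\big/\sum_in_i$;*

*(c) the sum of $\ell_t-\gamma(F)$ over any initial part of the agent's periods is at most $Y$.*

With $H$ episodes of length $H$, the accuracy is $\widetilde O(1/H)$ and the regret is $\widetilde O(H)$.

The proof uses two lemmas. Let $\zeta(x)=F(x)-F(\eta\lfloor x/\eta\rfloor)$, so that $\int_0^1\zeta\le\eta$. Call a pair $(G,N)$ *valid* if, on $[0,1)$, we have $N\ge H$ and
$$0\le F-G\le9\Big(\sqrt{F(1-F)\Lambda/N}+\Lambda/N+\zeta\Big).\tag{8}$$
We weight stock levels by the measure on $[0,1)$ given by
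$$\nu(dx)=\Big(1+\frac{F(x)}{\Phi(x)+\eta}\Big)dx,\qquad\text{where }\ \Phi(x)=\int_0^xF.$$
Its total mass is at most $1+\ln(1+1/\eta)\le\Lambda$.

**Lemma 4.** *If $\varphi$ is convex, nonincreasing and $M$-Lipschitz on $[0,1]$, and $w\ge0$, then*
$$\int_0^1|\varphi'|\sqrt{F(1-F)w}\,dx\le\Big(\big(\mathrm{Var}_F\,\varphi(D)+M^2\eta\big)\int w\,d\nu\Big)^{1/2}.$$

*Proof.* Write $\varphi(D)=\varphi(1)+\int_0^1|\varphi'(x)|\mathbb 1\{D\le x\}\,dx$. Since $|\varphi'|$ is nonincreasing,
$$\mathrm{Var}_F\,\varphi(D)=2\iint_{z<x}|\varphi'(x)||\varphi'(z)|F(z)\big(1-F(x)\big)\,dz\,dx\ge\int_0^1|\varphi'|^2(1-F)\,\Phi\,dx.$$
Now apply the Cauchy–Schwarz inequality to the factors $|\varphi'|\sqrt{(1-F)(\Phi+\eta)}$ and $\sqrt{wF/(\Phi+\eta)}$. ∎

Since $\mu_G-\mu_F=\int_0^1(F-G)$, Lemma 4 with $\varphi(d)=-d$ and $w=1/H$ shows that a valid pair satisfies (5). Its model $G$ is also admissible.

Fix a valid pair and $n\le H$, and run $\pi_{G,n}$ on demands of law $F$. With $\varphi_t$ as in Lemma 1, define
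$$e_t=\mathbb E_F\varphi_t(D)-\mathbb E_G\varphi_t(D)=\int_0^1|\varphi_t'|(F-G)\,dx\ge0,\qquad \xi_t=\varphi_t(D_t)-\mathbb E_F\varphi_t(D).$$
The $\xi_t$ are martingale differences. Also define
$$X_t=\int\frac{\mathbb 1\{x<I_t\}}{N(x)}\,\nu(dx),\qquad\chi=\mathbb E\sum_tX_t,\qquad\mathcal E=\mathbb E\sum_te_t,\qquad\mathcal V=\mathbb E\sum_t\xi_t^2.$$
Lemma 1(c) gives, for $0\le t\le n$,
$$\sum_{s\le t}\ell_s+V_{t+1}(x_{t+1})=\Gamma_n(G)+\sum_{s\le t}(e_s+\xi_s).\tag{9}$$

**Lemma 5.** *$\mathcal E\lesssim\Lambda^4+\Lambda^3H\chi$ and $\mathcal V\lesssim\Lambda^2H(\Lambda^4+\Lambda^3H\chi)$.*

*Proof.* Let $W_t=V_t(x_t)-\Gamma_{n-t+1}(G)$. Then $W_t\ge0$ and $W_1=W_{n+1}=0$. The first $t-1$ periods have expected loss at least $\Gamma_{t-1}(F)\ge\Gamma_{t-1}(G)$. By (9) and Theorem 2,
$$\mathbb EW_t\le\Gamma_n(G)-\Gamma_{n-t+1}(G)-\Gamma_{t-1}(G)+\mathcal E\le R+\mathcal E.\tag{10}$$

Let $\mathbb E_t$ and $\mathrm{Var}_t$ denote conditioning on the demands before period $t$. We have $e_t\ge0$, $\ell_t\le I_t$ and $\Gamma_{n-t+1}(G)-\Gamma_{n-t}(G)\ge\Gamma_1(G)\ge-p$. Hence $\mathbb E_tW_{t+1}\ge W_t-p-I_t$. Using $u^2\ge v^2+2v(u-v)$ with $u=\mathbb E_tW_{t+1}$ and $v=W_t\ge 0$, we get
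$$\mathrm{Var}_t(W_{t+1})\le\mathbb E_tW_{t+1}^2-W_t^2+2W_t(p+I_t).$$

We take expectations and sum over $t$, so that the squares telescope. Since $a_t\le\kappa$, we always have $I_t\lesssim T$ and $W_t\lesssim T^2$. By Lemma 3, the events $I_t>K$ thus contribute $O(1)$ in total. Moreover, $\mathbb E_t\xi_t^2\le2\mathrm{Var}_t(W_{t+1})+2(1+p)^2$. Together with (10), this gives
$$\mathcal V\lesssim HK(R+\mathcal E).\tag{11}$$

Next apply (8) and Lemma 4 to $\varphi_t$, with $w(x)=\mathbb 1\{x<I_t\}/N(x)$ and $M=H+p$. Since $\varphi_t'$ vanishes above $I_t$ and $M^2\eta\lesssim1$,
$$e_t\lesssim\sqrt{\Lambda(\mathbb E_t\xi_t^2+1)X_t}+H\Lambda X_t+H\eta.$$
By the Cauchy–Schwarz inequality and (11),
$$\mathcal E\lesssim\sqrt{(R+\mathcal E)HK\Lambda\chi}+H\Lambda\chi+1.$$
Solving gives $\mathcal E\lesssim R+HK\Lambda\chi$. Substituting this in (11) bounds $\mathcal V$. ∎

*Proof of Theorem 3.* We first check validity. Fix a grid point $x$. Since $I_t$ is determined before $D_t$ is drawn, the successive indicators $\mathbb 1\{D_t\le x\}$ in the data periods with $I_t>x$ are i.i.d. Apply Bernstein's inequality, with a union bound over grid points and sample sizes. With probability at least $1-2T^{-6}$, inequality (7) then always holds with $u=F(x)$.

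On this event, $g\le F$ on the grid. Adding (7) for $u=g$ and $u=F$, and using $g(1-g)\le F(1-F)+(F-g)$, gives
$$F-g\le6\sqrt{F(1-F)\Lambda/N}+6\Lambda/N$$
on the grid. Rounding a point down to the grid can only increase $N$, and it increases $F(1-F)$ by at most $\zeta$. This yields (8), so all the pairs $(G_i,N_i)$ used by the agent are valid.

Each pair is determined before its episode starts, so Lemmas 3 and 5 apply conditionally whenever the pair is valid. In particular, (a) holds outside a further event of probability at most $2T^2e^{-\Lambda}$.

Let $X^{(i)}$ be the sum of $X_t$ over episode $i$, and let $\chi_i$ be its conditional mean at the start of that episode. Since $N_i\ge H\ge n_i$, we have $X^{(i)}\le\Lambda$. Let $N_i^*(x)$ count all data periods before episode $i$ with $I_t>x$, whether or not they were observed at planning time, and let $N^*_{k+1}$ be the final count. Then $N_{i+1}^*\le N_i+2H\le3N_i$, so
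$$\sum_iX^{(i)}\le3\int\sum_i\frac{N_{i+1}^*-N_i^*}{N_{i+1}^*}\,d\nu\le3\Lambda\ln(T^2)\le\Lambda^2.$$
Hence $\mathbb E\sum_i\chi_i\le\Lambda^2$. Since $e^{-u}\le1-u/2$ on $[0,1]$, the process $\exp\big(\sum_{j\le i}(\chi_j/2-X^{(j)})/\Lambda\big)$ is a supermartingale. So $\sum_i\chi_i\le4\Lambda^2$ with probability at least $1-e^{-\Lambda}$. The failure probabilities add up to at most $T^{-5}$.

For (b), Lemma 1(b) gives $\widehat\gamma\le\gamma(F)$. Let $\mathcal E_i$ be the value of $\mathcal E$ for episode $i$. Taking conditional expectations in (9) gives $\Gamma_{n_i}(F)\le\Gamma_{n_i}(G_i)+\mathcal E_i$. By Theorem 2 and Lemma 5,
$$\big(\gamma(F)-\widehat\gamma\big)\sum_in_i\le\sum_i(6R+\mathcal E_i)\lesssim\rho.$$

For (c), by (9), Lemma 1 and Theorem 2, the first $t$ periods of a valid episode have loss at most $t\gamma(F)+6R+\sum_{s\le t}(e_s+\xi_s)$. Under (a), the sampling blocks and drains contribute $O(Hr+krK)$ to the sum of $\ell_t-\gamma(F)$. Set $e_t=\xi_t=0$ outside valid episodes, and take
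$$Y=O(Hr+krK)+6Rk+\sum_te_t+\max_t\Big|\sum_{s\le t}\xi_s\Big|.$$
Lemma 5 gives $\mathbb E\sum_te_t\lesssim\rho$ and $\mathbb E\sum_t\xi_t^2\lesssim\Lambda^2H\rho\le\rho^2$. By Doob's inequality, $\mathbb EY\lesssim\rho$. ∎

## 7 Tracking the changes in demand

Never ordering has regret at most $pT$. We use that policy if $L>\sqrt T$, or if $T$ is below a large constant depending on $p$ and $\mu_0$. We may therefore assume that $L$ and $r+1$ are at most $\sqrt T$.

The *scales* are the numbers $(r+1)32^j$ for $j\ge0$. The algorithm runs in *epochs*, each starting with no stock and no outstanding orders. An epoch consists of *phases* of successive scales $B$, beginning with the smallest scale that is at least $L$.

Let $Q=\lceil100\Lambda\rceil$. A phase of scale $B$ begins with a warm-up: $L$ idle periods, the $B$ sampling blocks of a *main agent* of scale $B$, and $L$ more idle periods. Here idle means that nothing arrives. The warm-up is followed by a *body* of $QB^2$ periods, which is allocated at the start of the phase as follows.

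1. For each scale $H\le B$, cut time from the start of the body into *frames* of length $\tau_H=4H(2H+L)$. A frame contains $4H$ *slots* of length $2H$, each followed by $L$ other periods.
2. Divide these frames into consecutive *groups* of $m_H=\lceil QHB/\tau_H\rceil$. Pick one frame in each group, uniformly and independently. A picked frame is *active* if it lies inside the body.
3. A slot of an active frame *survives* if it meets no slot of an active frame of smaller scale.
4. Each active frame of scale $H$ hosts an agent of scale $H$, called a *probe*. Its first $r+1$ surviving slots each begin with $H/(r+1)$ consecutive sampling blocks. Its next $H$ surviving slots each begin with an episode block of episode length $H$.
5. Cut each remaining interval of the body into pieces of length $B+r$ and at most one shorter piece. Pieces longer than $r$ are episode blocks of the main agent. The others are idle.

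A phase has length between $B^2$ and $O(\Lambda B^2)$. So only scales $B\le32\sqrt T$ can occur, and there are at most $\Lambda$ of them. For large $T$, each of these phases has length at most $T^2$, and together they have at most $T^2$ agents.

**Lemma 6.** *Every active frame of scale $H$ has at least $2H$ surviving slots. The main agent has $O(\Lambda B)$ episodes, of total length at least $B^2$. The phase has at most $B/H$ probes of scale $H$ and $O(r\Lambda B)$ idle periods. All agents meet the timing requirement of Section 6.*

*Proof.* Since $\tau_H\le12HB$, a group of scale $H$ has length between $QHB$ and $2QHB$. This gives the number of probes. It also shows that a frame of scale $H$ meets at most
$$\sum_{H'<H}4H'\Big(\frac{12HB}{QH'B}+2\Big)\le\frac{48\Lambda H}{Q}+\frac{8H}{31}\le H$$
slots of active frames of smaller scale. Each of these meets at most two of its $4H$ slots, so at least $2H\ge H+r+1$ survive.

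The probes use at most $2\Lambda B$ slots and at most $\sum_H4BH\le5B^2$ periods. So there are at most $2\Lambda B+1$ short pieces, covering at most $6\Lambda B^2$ periods. There are at most $QB$ full pieces. They cover at least $2B^2$ periods, and at least half of these are episode periods. This gives the claims about the main agent and the idle periods.

The slots of a probe are separated by at least $L$ periods, so it has seen all its earlier data whenever it plans. The main agent has seen its sampling blocks, and misses at most $L\le B$ periods. ∎

Let $A=C_2\Lambda^5$. We choose $C_2$ so that $A\ge p(r+1)$, and so that the bound in Theorem 3(b) is at most $A/H$ for every agent of scale $H$ above, including the main agent. This is possible by Lemma 6. The constant $C_3$ below is chosen in the proof of Theorem 4.

> **Algorithm 2 (Tracker)**
>
> In each epoch, play the phases in order, with every agent following Algorithm 1. In each phase after the first, let $\bar\gamma$ be the output of the previous phase's main agent. Raise an *alarm* at the end of period $t$ if one of the following holds.
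>
> - **Stock test.** $I_t>K$, or a block ends with $J_t>0$.
> - **Loss test** (not in the first phase). The sum of $\ell_s-\bar\gamma$ over the phase so far exceeds $C_3\Lambda^7B$.
> - **Probe test** (not in the first phase). A probe of scale $H$ finishes with output below $\bar\gamma-A/H$.
>
> After an alarm, order nothing until all outstanding orders have arrived and all stock is sold. Then start a new epoch.

**Theorem 4.** *Algorithm 2, which does not use $S$, satisfies*
$$\mathrm{Reg}_T\lesssim\big(\sqrt{ST}+SL^2\big)\ln^7T.$$

Together with Theorem 1 and the bound $pT$ for never ordering, this determines the minimax regret up to logarithmic factors.

*Proof.* We bound the right-hand side of (6). For the analysis, extend the last segment beyond $T$. Because of the stock test, every agent behaves exactly as in isolation until the alarm.

*Step 1: the number of epochs.* Consider an epoch in which demand has a fixed law $F$ forever. With probability at least $1-T^{-3}$, the conclusions of Theorem 3 hold for all agents in the phases with $B\le32\sqrt T$. On this event the stock test never fires. Also $\gamma(F)-32A/B\le\bar\gamma\le\gamma(F)$, and every probe outputs at least $\gamma(F)-A/H$. So the probe test never fires.

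On the same event, the statistic of the loss test is at most the sum of three terms:

- the variables $Y$ of the agents of the phase;
- $p$ times the number of idle periods;
- $32A/B$ times the length of the phase.

By Lemma 6, this nonnegative sum has mean $O(\Lambda^6B)$. For large $C_3$, Markov's inequality shows that it exceeds $C_3\Lambda^7B$ with probability at most $1/(4\Lambda)$. Hence the epoch raises no alarm in these phases with probability at least $\frac12$.

An actual epoch agrees with such a stationary epoch until the end of the segment in which it starts. So, given the past, it is the last epoch to start in that segment with probability at least $\frac12$. The number $M$ of epochs therefore satisfies
$$\mathbb EM\le2S.\tag{12}$$

*Step 2: first phases and alarms.* Up to and including an alarm, the stock is at most $K+\kappa$. The first phase has scale $O(\Lambda^2L)$ and length $O(\Lambda^5L^2)$, so it contributes $O(\Lambda^7L^2)$ to the sum in (6).

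At an alarm, the stock and outstanding orders total at most $z=K+\kappa(L+1)$. By optional stopping, the wait lasts at most $L+(z+1)/\mu_0$ periods in expectation. Each of them contributes at most $z+p$, for a total of $O(\Lambda^4L^2)$.

*Step 3: later phases.* Condition on the history at the start of a later phase of scale $B$. Write
$$\ell_t-\gamma(F_t)=(\ell_t-\bar\gamma)+u_t,\qquad u_t=\bar\gamma-\gamma(F_t)\le p.$$
By the loss and stock tests, the terms $\ell_t-\bar\gamma$ sum to at most $O(\Lambda^7B)$. The numbers $u_t$ are fixed by the conditioning. The warm-up and the periods with $u_t\le A/B$ contribute at most $O(\Lambda^6B)$ to their sum.

Assign every other period to the smallest scale $H$ with $u_t>A/H$, which we call its *class*. This is not the smallest of all scales, because $A\ge p(r+1)$. So $u_t\le32A/H$. Call a frame of scale $H$ *revealing* if it lies inside the body and inside a single segment whose periods have class $H$.

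If a revealing frame with law $F$ is active, then Theorem 3(b) says that its probe outputs at most $\gamma(F)<\bar\gamma-A/H$. So an alarm occurs by the end of that frame. The probability that this fails for some frame is at most $T^{-3}$, which contributes $O(1)$.

Let $k_i$ be the number of revealing frames in the $i$-th group of scale $H$. Consider the groups up to and including the first one whose picked frame is revealing. The expected number of revealing frames in them is
$$\sum_ik_i\prod_{j<i}\Big(1-\frac{k_j}{m_H}\Big)\le m_H.$$
So revealing frames of scale $H$ contribute at most $m_H\tau_H\cdot32A/H\lesssim\Lambda^6B$ in expectation. Summing over scales gives $O(\Lambda^7B)$.

Finally, suppose that $n$ periods of a segment of class $H$ are played in the body. At most $2\tau_H$ of them lie outside revealing frames, and these contribute at most
$$\frac{32A}{H}\min\{n,\,16H^2+8HL\}\lesssim\Lambda^5(\sqrt n+L).\tag{13}$$

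*Step 4: summing up.* A later phase of scale $B$ follows a completed phase of length at least $(B/32)^2$, and scales grow geometrically. So the scales of the later phases of an epoch sum to at most a constant times the square root of its length. Over all epochs they sum to $O(\sqrt{MT})$.

There are at most $S+\Lambda M$ intersecting pairs of a segment and a phase, and their lengths $n$ in (13) sum to at most $T$. Collecting all terms,
$$\mathrm{Reg}_T\lesssim\mathbb E\Big[\Lambda^7ML^2+\Lambda^7\sqrt{MT}+\Lambda^5\sqrt{(S+\Lambda M)T}+\Lambda^5(S+\Lambda M)L\Big]+\Lambda^4S.$$
The theorem follows from (12) and Jensen's inequality. ∎

## 8 Conclusions

We determined, up to logarithmic factors, the minimax regret of lost-sales inventory control with a lead time, censored observations and an unknown number of changes in demand. Exploration can be planned ahead, so its cost does not depend on the lead time. A drop in demand cannot be anticipated, and costs order $L^2$.

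We did not optimize the logarithmic factors or the dependence on $p$ and $\mu_0$. The main open question is computational: whether the same regret against the optimal policy can be achieved in time polynomial in both $L$ and $T$. It would also be interesting to find the minimax rate when demand drifts gradually.

## Supplementary material: Proof of Theorem 1

We give two random instances, both with demands in $\{\frac12,1\}$, and bound the average regret on each. Let $T'=T-L\ge T/2$. All policies have the same cost in the first $L$ periods.

**The bound $\min\{T,SL^2\}$.** Let $m=\min\{L,\lfloor T'/L\rfloor\}$ and $k=\min\{\lfloor S/2\rfloor,\lfloor T'/(mL)\rfloor\}$. After period $L$, place $k$ consecutive stretches, each made of $m$ windows of length $L$.

Independently in each stretch, with probability $\frac12$ the demand is always $1$. Otherwise it is $1$ before a uniformly chosen window, and $\frac12$ from the start of that window to the end of the stretch. The demand is $1$ in the first $L$ periods, and it keeps its last value after the final stretch. There are at most $2k\le S$ segments. The benchmark orders exactly the demand, and has no cost after period $L$.

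Fix a stretch, the history before it, and the learner's randomization. Let $\lambda_i$ be the sales lost in window $i$ when there is no drop. The leftover entering this window, plus its first $u$ arrivals, is at least $u-\lambda_i$. These quantities are determined before the window begins, so they are the same if the drop occurs in window $i$. In that case the leftover after $u$ periods is at least $u/2-\lambda_i$, and the holding cost in the window is at least $L^2/4-L\lambda_i$. The expected cost of the stretch is therefore at least
$$\sum_{i=1}^m\Big(\frac{p\lambda_i}{2}+\frac{(L^2/4-L\lambda_i)^+}{2m}\Big)\ge\frac{\min\{p,1\}}{16}\,mL.$$
Here we used the first term when $\lambda_i\ge L/8$, and otherwise the second term together with $m\le L$. Finally, $kmL\gtrsim\min\{T,SL^2\}$.

**The bound $\sqrt{ST}/\ln^2T$.** By the first bound, we may assume that $S\le T$ and that $T$ exceeds a large constant. We adapt the two-point construction for the newsvendor problem (see Besbes and Muharremoglu, 2013) so that it works for every lead time.

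Let $n_0=\lceil32/\beta^2\rceil$, $k=\min\{S,\lfloor T'/n_0\rfloor\}\gtrsim S$, and $n=\lfloor T'/k\rfloor\ge n_0$. Split the periods after $L$ into $k$ stretches with lengths in $[n,2n]$. Set
$$\theta=40\ln T,\qquad b=\frac{\beta}{4\theta},\qquad\varepsilon=\frac{c'b}{\sqrt n},$$
where $c'$ is a small constant, so that in particular $\varepsilon\le\frac12\min\{1,p\}$. Each stretch has an independent uniform sign $s$, and in it $\mathbb P(D_t=1)=\beta(1+s\varepsilon)$. The first $L$ periods, in which nothing is observed, share the law of the first stretch.

With $Z_t=\min\{(I_t-\frac12)^+,\frac12\}$, a direct computation gives
$$\mathbb E[\ell_t\mid I_t,s]=-\frac p2-\varepsilon sZ_t+p\Big(\frac12-I_t\Big)^++(I_t-1)^+.\tag{14}$$
By Pinsker's inequality, the laws of the demands in a stretch under the two signs are within $O(\varepsilon\sqrt n)$ in total variation. So for small $c'$ the learner has $\mathbb E[sZ_t]\le b/8$. Its expected loss after period $L$ is at least $-pT'/2-\varepsilon bT'/8$.

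Now consider the policy whose arrivals are $\frac12+b$ when $s=1$ and $\frac12$ when $s=-1$. Under either sign,
$$\mathbb Ee^{\theta(b+1/2-D_t)}\le e^{\beta/4}(1-\beta/4)\le1.$$
The maximal inequality for nonnegative supermartingales gives $\mathbb P(J_t>z)\le e^{-\theta z}$, conditionally on all signs. Hence $\mathbb EJ_t\le1/\theta$ and $\mathbb E(J_t-\frac14)^+\le T^{-10}$. The last two terms of (14) therefore have mean at most $T^{-10}$.

In a positive stretch, $Z_t\ge b$. In a negative stretch, $Z_t\le J_{t-1}$ and the leftover never increases. The first demand equal to $1$ replaces the leftover $J$ by $(J-\frac12)^+$, and it comes within $2/\beta$ periods on average. So in a negative stretch $\mathbb E\sum_tZ_t$ is at most $2/(\beta\theta)\le bn/4$, plus $T^{-10}$ per period.

Averaging over the signs, this policy has expected loss at most $-pT'/2-3\varepsilon bT'/8+2T^{-9}$ after period $L$. The average regret is thus at least
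$$\frac{\varepsilon bT'}{4}-2T^{-9}\gtrsim\frac{\sqrt{ST}}{\ln^2T}.$$
Taking the larger of the two bounds proves the theorem. ∎
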